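# Approximate source conditions for X-ray tomography—fractional degrees of nonlinearity and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hein and Hofmann derived convergence rates for Tikhonov regularization from approximate source conditions and a degree of nonlinearity $(c_1,c_2)$, and they asked for concrete operators with $0<c_1<1$. We show that X-ray tomography with complete intensity data and non-negative attenuation is such a problem. In the $L^2$ setting in three dimensions, at solutions with bounded line integrals, the degrees are exactly the pairs with $c_1\le 1/2$ and $c_1+c_2\le1$. In dimensions $n\ge3$ and for a range of Lebesgue spaces, the resulting rate cannot be improved by any reconstruction method. This holds for every doubling majorant of the distance function, with a suitable unbounded reference element in the penalty. In the plane, by contrast, the degree $(1,0)$ holds up to a logarithm, again in $L^2$ and at solutions with bounded line integrals. For such solutions the $L^2$ rates improve to those of the linear theory, up to a logarithm, if $n=2$ or if the reference element is bounded.

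## 1. Introduction

The *degree of nonlinearity* was introduced by Hofmann and Scherzer [14] and carried over to reflexive Banach spaces by Hein and Hofmann [12]. An operator has degree $(c_1,c_2)$ if its linearization error is bounded by the $c_1$th power of the data difference times the $c_2$th power of a Bregman distance. For $c_1>0$ the *method of approximate source conditions* turns such a bound into convergence rates [12, theorems 3.3, 4.3 and 4.6]. When $c_1<1$, these rates can be much slower than those of the linearized problem.

The paper [12] contains upper bounds only, and it closes with a request for concrete operators and spaces having a fractional exponent $c_1$. The upper bounds were later extended to more general structural conditions and misfit terms [1, 10]. The converse results in [7, 8] concern linear operators. We know of no published concrete problem for which the best exponent $c_1$ has been shown to be fractional and the resulting loss of rate to be unavoidable.

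We prove that X-ray tomography is such a problem. By the Beer–Lambert law, an attenuation coefficient $u\ge0$ and the transmitted intensities $v$ are related by

$$F(u):=\exp(-Xu)=v,\tag{1.1}$$

where $Xu(\ell)$ is the integral of $u$ over the line $\ell$. For noisy data with $\|v^\delta-v\|_r\le\delta$ we study minimizers $u_\alpha^\delta\ge0$ of

$$\|F(u)-v^\delta\|_r^p+\alpha\,\Omega(u),\qquad \Omega(u):=\tfrac1q\|u-u^*\|_q^q,\tag{1.2}$$

with $1<p<\infty$, Lebesgue norms $\|\cdot\|_q$ and $\|\cdot\|_r$, and a reference element $u^*$. Taking logarithms makes (1.1) linear, but this step is unstable on rays that are almost completely absorbed. For that reason the nonlinear equation has recently been treated directly, with guarantees for finite-dimensional Gaussian measurement models [3, 9].

We obtain three results.

1. For $n\ge3$ and the exponents in assumption 2.2, we find the largest $c_1$ at solutions with bounded line integrals. In the $L^2$ setting we find all degrees at such solutions (theorem 3.2). We also do this for $n=2$ if the solution is bounded away from zero on some disc (theorem 3.4).
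2. For $n\ge3$ and a suitable unbounded $u^*$, the rate of [12, theorem 4.6] is the minimax rate on the set of solutions whose distance functions lie below a given doubling function. The rate of [12, theorem 3.3] cannot be improved either (theorem 4.2).
3. In the $L^2$ setting and at solutions with bounded line integrals, the loss of rate is at most logarithmic if $n=2$ or if $u^*$ is bounded (theorem 4.4).

The fractional degree comes from the Drury–Christ inequality [4, 6] and a pointwise estimate familiar from the exponential growth model (see, e.g., [13]). The planar result and the improved rates need a new inequality for X-ray transforms of non-negative functions (lemma 3.5). Its tools, conical energies and maximal dyadic sets of directions, are used in the study of Favard length [2, 5, 15]. The minimax bound uses the standard two-point argument.

Section 2 fixes the setting. Section 3 determines the degrees, and section 4 contains the lower bounds and the improved rates. Section 5 lists what remains open.

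## 2. General assumptions and the X-ray transform

Let $B$ be the unit ball of $\mathbb R^n$, $n\ge2$, and $B_\varepsilon$ the concentric ball of radius $\varepsilon$. Functions on $B$ are extended by zero. Let $\mathbb P$ be the set of unoriented directions, with invariant probability measure $\sigma$, and put $\ell(x,\omega)=x+\mathbb R\omega$.

Lines are written as $\ell(y,\omega)$ with $y\in\omega^\perp$ and carry the measure $dy\,d\sigma(\omega)$. We denote by $G$ and $G_\varepsilon$ the sets of lines meeting $B$ and $B_\varepsilon$, so that $|G_\varepsilon|=|G|\,\varepsilon^{n-1}$. The letters $c$ and $C$ denote positive constants that may change from line to line, and a prime on an exponent denotes its conjugate.

Fubini's theorem and polar coordinates give

$$X^*w(x)=\int_{\mathbb P}w(\ell(x,\omega))\,d\sigma(\omega),\qquad \int_J Xf(\ell(x,\omega))\,d\sigma(\omega)=\beta_n\int_{\Gamma(x,J)}\frac{f(z)\,dz}{|z-x|^{n-1}}.\tag{2.1}$$

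Here $J\subseteq\mathbb P$, $\Gamma(x,J)=\bigcup_{\omega\in J}\ell(x,\omega)$, and $\beta_n>0$ is a constant. Thus $X^*X$ has a weakly singular kernel, and $X:L^2(B)\to L^2(G)$ is compact. It is also injective [16]. We use the following known estimate.

**Proposition 2.1** ([4, 6], and [17] for $n=2$). *Let $1\le q\le(n+1)/2$ and $s=(n-1)q/(n-q)$. Then $\|Xf\|_s\le C\|f\|_q$ for all $f\in L^q(\mathbb R^n)$.*

In particular,

$$\|Xf\|_2\le C\|f\|_{2n/(n+1)}.\tag{2.2}$$

For $n=2$, interpolation between the case $q=3/2$ and the trivial $L^\infty$ bound gives

$$\|Xf\|_4\le C\eta^{1/4}\|f\|_2\quad\text{if $f$ is supported in a disc of radius }\eta.\tag{2.3}$$

**Assumption 2.2.** *Throughout, $U=L^q(B)$, $V=L^r(G)$, $u^*\in U$ and $\mathcal D=\{u\in U:u\ge0\}$, and one of the following holds:*

*(a) $n\ge3$, $2\le q\le(n+1)/2$, $s=(n-1)q/(n-q)$ and $s/q\le r<s$;*

*(b) $n=2$, $q=r=2$ and $s=4$.*

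In both cases $X:U\to L^s(G)$ is bounded. We set

$$\gamma:=1-r/s,\qquad \kappa:=\gamma q'\in(0,1].$$

The choice $q=r=2$ is admitted in every dimension, and it gives $\gamma=1/(n-1)$ for $n\ge3$.

The operator $F:\mathcal D\to V$ is injective and satisfies $0\le F(u)\le1$. Since $X$ is compact, $F$ maps weakly convergent sequences to norm convergent ones, so (1.2) has minimizers. The domain $\mathcal D$ is closed and convex with empty interior. By dominated convergence the one-sided directional derivatives within $\mathcal D$ are given by

$$F'(u)h=-F(u)\,Xh,\qquad\text{with}\quad F'(u)^*w=-X^*(F(u)w).$$

Hence the standing assumptions of [12] hold at every $u^\dagger\in\mathcal D$.

For $u,u^\dagger\in\mathcal D$ we write

$$h=u-u^\dagger,\qquad g=Xh,\qquad \Delta=F(u)-F(u^\dagger),\qquad N=\Delta-F'(u^\dagger)h.$$

The gradient of $\Omega$ at $u$ is $\xi_u=|u-u^*|^{q-2}(u-u^*)$, and we put $\xi=\xi_{u^\dagger}$. Since $q\ge2$, the Bregman distance is $q$-coercive:

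$$D_\xi(u,u^\dagger):=\Omega(u)-\Omega(u^\dagger)-\langle\xi,h\rangle\ge c\|h\|_q^q.\tag{2.4}$$

For $q=2$ it equals $\frac12\|h\|_2^2$.

**Definition 2.3.** *Let $c_1,c_2\ge0$. The operator $F$ has degree $(c_1,c_2)$ at $u^\dagger$ if, for $u$ in any bounded subset of $\mathcal D$,*

$$\|N\|_r\le K\|\Delta\|_r^{c_1}D_\xi(u,u^\dagger)^{c_2}\tag{2.5}$$

*with a constant $K$ that may depend on the subset.*

In [12] this inequality is required on one bounded level set, and $c_1+c_2\le1$ is assumed. Our counterexamples lie in arbitrarily small neighbourhoods of $u^\dagger$, so they also exclude local versions of (2.5).

## 3. Assertions on the degree of nonlinearity

We begin with pointwise estimates.

**Lemma 3.1.** *Almost everywhere on $G$,*

$$|\Delta|\le\min(1,|g|),\qquad 0\le N\le|g|\,|\Delta|.\tag{3.1}$$

*If $Xu^\dagger\le M$, then there is $c=c(M)>0$ such that*

$$|\Delta|\ge c\min(1,|g|),\qquad\text{and}\qquad N\ge cg\ \text{ where }g\ge1.\tag{3.2}$$

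**Proof.** On $[0,\infty)$ the function $e^{-t}$ has values in $[0,1]$ and Lipschitz constant one. This gives the first bound. The others follow from

$$\Delta=F(u^\dagger)(e^{-g}-1),\qquad N=F(u^\dagger)\int_0^g(1-e^{-t})\,dt,$$

together with $F(u^\dagger)\ge e^{-M}$ in the case of (3.2). □

**Theorem 3.2.** *(i) There is $C=C(n,q,r)$ such that*

$$\|N\|_r\le C\|\Delta\|_r^{\gamma}\|h\|_q\qquad\text{for all }u,u^\dagger\in\mathcal D.\tag{3.3}$$

*Hence $F$ has degree $(\gamma,1/q)$ at every point of $\mathcal D$.*

*(ii) If $n\ge3$ and $Xu^\dagger$ is bounded, then $F$ has no degree with $c_1>\gamma$ at $u^\dagger$.*

*(iii) If in addition $q=r=2$, then $F$ has degree $(c_1,c_2)$ at $u^\dagger$ if and only if*

$$c_1\le\frac1{n-1}\qquad\text{and}\qquad c_1+\frac{2(n-2)}{n-1}\,c_2\le1.\tag{3.4}$$

**Proof.** (i) We have $1/r=1/s+\gamma/r$. Thus (3.1) and Hölder's inequality give

$$\|N\|_r\le\|g\|_s\|\Delta\|_{r/\gamma}\le C\|h\|_q\|\Delta\|_r^\gamma,$$

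where the last step uses $|\Delta|\le1$.

(ii) Take $h=\lambda\varepsilon^{-1}\mathbf 1_{B_\varepsilon}$ with $\lambda\ge1$. Then $g=0$ outside $G_\varepsilon$ and $g\ge\lambda$ on $G_{\varepsilon/2}$. Put $t=\varepsilon^{(n-1)/r}$. Lemma 3.1 and the identity $n/q-1=(n-1)/s$ yield

$$\|\Delta\|_r\le Ct,\qquad\|N\|_r\ge c\lambda t,\qquad\|h\|_q=C\lambda t^{1-\gamma}.\tag{3.5}$$

Fix a small $\tau>0$ and let $\lambda=\tau t^{\gamma-1}$, which exceeds one for small $t$. Then $\|h\|_q=C\tau$, and (2.5) implies $t^\gamma=O(t^{c_1})$ as $t\to0$. Hence $c_1\le\gamma$.

(iii) With $\lambda=1$ in (3.5), inequality (2.5) implies $c_1+2(1-\gamma)c_2\le1$. Together with (ii), this shows that (3.4) is necessary.

Conversely, $2<s\le4$ and (3.1) give $N\le\min(|g|,g^2)\le|g|^{s/2}$. Hence $\|N\|_2\le C\|h\|_2^{s/2}$, which is the degree $(0,s/4)$. The set of degrees is convex, as one sees by taking geometric means. It is also stable under lowering either exponent. Since it contains $(\gamma,1/2)$ and $(0,s/4)$, it contains the region (3.4). □

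**Remark 3.3.** For $n=3$ and $q=r=2$ the corner of (3.4) is $(1/2,1/2)$. Varying $r\in[2,4)$ gives every $\gamma\in(0,1/2]$ in three dimensions. If $n$ may vary as well, every pair $(c_1,1/q)$ with $q\ge2$ and $0<c_1\le1-1/q$ occurs as $(\gamma,1/q)$.

In the plane, non-negativity allows a much better estimate than (3.3).

**Theorem 3.4.** *Let $n=2$ and $Xu^\dagger\le M$. There is $C=C(M)$ such that, for all $u\in\mathcal D$ with $u\ne u^\dagger$,*

$$\|N\|_2\le C\|\Delta\|_2\left(\|h\|_2+\log\Big(2+\frac{\|h\|_2^2}{\|\Delta\|_2}\Big)\right).\tag{3.6}$$

*The operator $F$ has every degree with $c_1+c_2\le1$ and $c_1<1$ at $u^\dagger$. If $u^\dagger$ is bounded away from zero on some disc, it has no other degree there. In that case the tangential cone condition of [11] fails, whatever its constant.*

The proof needs two lemmas, which we state for all $n\ge2$. In the first, $E$ may be thought of as the set of opaque lines, and $S$ as the set of points hidden from most directions.

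**Lemma 3.5.** *Let $0\le f\in L^2(B)$ and $0<\eta\le1$. Put*

$$E=\{Xf>1\},\qquad E_x=\{\omega:\ell(x,\omega)\in E\},\qquad S=\{x\in B:\sigma(E_x)>1/2\},$$

*and let $f_1=f\mathbf 1_S$, $f_0=f-f_1$, $L=\log(4/\eta)$ and*

$$Q=\int_E\ \iint_{x,z\in\ell,\ |x-z|<\eta}f(x)f(z)\,dx\,dz\ d\ell .$$

*Then, with constants depending only on $n$,*

$$|S|\le C|E|^{n/(n-1)},\qquad\int_E(Xf_0)^2+\int_{G\setminus E}(Xf_1)^2\le C\,(L^2|E|+Q).\tag{3.7}$$

*Moreover $Q\le C\eta\|f\|_2^2$, and for $n=2$ also $Q\le C(\eta|E|)^{1/2}\|f\|_2^2$.*

**Proof.** We fix a Borel representative of $f$.

*Step 1: the bounds for $S$ and $Q$.* By (2.1) and (2.2),

$$\tfrac12|S|\le\int_EX\mathbf 1_S\le C|E|^{1/2}|S|^{(n+1)/(2n)},$$

which gives the bound for $|S|$. By (2.1) and Young's convolution inequality,

$$Q\le\beta_n\iint_{|x-z|<\eta}\frac{f(x)f(z)}{|x-z|^{n-1}}\,dx\,dz\le C\eta\|f\|_2^2 .$$

For $n=2$ let $D_i$ be the discs of radius $2\eta$ centred at the points of $\eta\mathbb Z^2$. They have bounded overlap, and any two points at distance less than $\eta$ lie in a common disc. The inner integral in $Q$ is therefore at most $\sum_i(X(f\mathbf 1_{D_i}))^2$. By (2.3) this sum has $L^2$ norm at most $C\eta^{1/2}\|f\|_2^2$. The Cauchy–Schwarz inequality on $E$ gives the second bound for $Q$.

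*Step 2: an estimate on cones.* Radial projection identifies $\mathbb P$, up to a null set, with the $n$ faces $\{x_i=1\}$ of $[-1,1]^n$. By a *cell* we mean $\mathbb P$, one of these faces, or a dyadic subcube of a face. Any two cells are nested or disjoint. Each cell $I$ satisfies $(\operatorname{diam}I)^{n-1}\le C\sigma(I)$, and each $I\ne\mathbb P$ has a parent $\hat I$ with $\sigma(\hat I)\le C\sigma(I)$.

For a cell $J$ put $\nu_J(z)=\sigma(J\setminus E_z)/\sigma(J)$. We claim that

$$\int_{z\in\Gamma(x,J),\ |z-x|\ge\eta}\frac{f(z)\nu_J(z)}{|z-x|^{n-1}}\,dz\le CL\,\sigma(J),\qquad x\in B.\tag{3.8}$$

Let $\Gamma_t=\{z\in\Gamma(x,J):|z-x|\le t\}$ and $\omega\in J$. The projection of $\Gamma_t$ onto $\omega^\perp$ lies in a ball of radius $Ct\operatorname{diam}J$. Since $Xf\le1$ outside $E$, integration along the lines of direction $\omega$ gives

$$\int_{\Gamma_t}f(z)\,\mathbf 1_{\{\omega\notin E_z\}}\,dz\le Ct^{n-1}\sigma(J).$$

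Averaging over $\omega\in J$ yields $\int_{\Gamma_t}f\nu_J\le Ct^{n-1}\sigma(J)$. So each dyadic shell about $x$ contributes at most $C\sigma(J)$ to (3.8). There are at most $CL$ such shells between the radii $\eta$ and $2$, and (3.8) follows.

*Step 3: the estimate for $f_0$.* For $x\in B\setminus S$ let $\mathcal I(x)$ be the family of maximal cells $I$ with $\nu_I(x)<1/2$. It does not contain $\mathbb P$. Its members are disjoint, have total measure at most $2\sigma(E_x)$, and cover almost all of $E_x$ by Lebesgue's density theorem.

Write

$$Z:=\int_E(Xf_0)^2=\int_E\iint_{\ell\times\ell}f_0(x)f_0(z)\,dx\,dz\,d\ell<\infty.$$

The pairs with $|x-z|<\eta$ contribute at most $Q$. For almost every other contributing triple $(\ell,x,z)$, the direction of $\ell$ lies in a cell $I\in\mathcal I(x)$ and in a cell $I'\in\mathcal I(z)$. These two cells are nested. By symmetry, at the cost of a factor two, we keep only the triples with $I'\subseteq I$.

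For these triples $\hat I$ strictly contains $I'$, so the maximality of $I'$ gives $\nu_{\hat I}(z)\ge1/2$. Using (2.1), and then (3.8) with $J=\hat I$, we obtain

$$\begin{aligned}Z&\le Q+4\beta_n\int_{B\setminus S} f_0(x)\sum_{I\in\mathcal I(x)}\int_{z\in\Gamma(x,I),\ |z-x|\ge\eta}\frac{f(z)\nu_{\hat I}(z)}{|z-x|^{n-1}}\,dz\,dx\\&\le Q+CL\int_Bf_0(x)\,\sigma(E_x)\,dx\\&=Q+CL\int_EXf_0\ \le\ Q+CL|E|^{1/2}Z^{1/2}.\end{aligned}$$

Hence $Z\le C(L^2|E|+Q)$.

*Step 4: the estimate for $f_1$.* Put $f_2=f_1\nu_{\mathbb P}$. Since $Xf_1\le1$ outside $E$, and since $f_2$ vanishes outside $S$,

$$\int_{G\setminus E}(Xf_1)^2\le\int_{G\setminus E}Xf_1=\|f_2\|_1\le2\int_EXf_2.$$

By (2.1) and (3.8) with $J=\mathbb P$ we have $\int_E(Xf_2)^2\le Q+CL\|f_2\|_1$. Therefore

$$\|f_2\|_1^2\le4|E|\,(Q+CL\|f_2\|_1).$$

This gives $\|f_2\|_1\le C(L|E|+Q)$ and completes the proof of (3.7). □

**Lemma 3.6.** *Let $q=r=2$, $Xu^\dagger\le M$ and $u\in\mathcal D$. Define $S$, $L$ and $Q$ by lemma 3.5 for $f=h_+/(M+1)$, where $h_\pm=\max(\pm h,0)$. Put $h_1=h_+\mathbf 1_S$ and $h_0=h-h_1$. Then $|h_0|\le|h|$ and, with $C=C(n,M)$,*

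$$\|Xh_0\|_2\le C(L\|\Delta\|_2+Q^{1/2}),\qquad\|h_1\|_1\le C\|h\|_2\|\Delta\|_2.\tag{3.9}$$

*For $n=2$ we also have*

$$\|Xh_1\|_2\le C\|h\|_2\|\Delta\|_2,\qquad Q\le C\eta^{1/2}\|h\|_2^2\|\Delta\|_2.\tag{3.10}$$

**Proof.** The bound $|h_0|\le|h|$ is immediate. From $u\ge0$ we get $h_-\le u^\dagger$, and so $Xh_-\le M$. Thus $g>1$ on $E$ and $|g|\le M+1$ outside $E$. By (3.2),

$$|E|\le C\|\Delta\|_2^2,\qquad |g|\le C|\Delta|\ \text{ outside }E.$$

On $E$ we write $Xh_0=(M+1)Xf_0-Xh_-$, and outside $E$ we write $Xh_0=g-(M+1)Xf_1$. Now (3.7) gives the first estimate in (3.9).

Next, $|S|\le C\|\Delta\|_2^{2n/(n-1)}$ and $\|\Delta\|_2\le|G|^{1/2}$. The second estimate therefore follows from $\|h_1\|_1\le\|h\|_2|S|^{1/2}$.

For $n=2$, (2.2) gives $\|Xh_1\|_2\le C\|h_1\|_{4/3}\le C\|h\|_2|S|^{1/4}$, and $|S|^{1/4}\le C\|\Delta\|_2$. The bound for $Q$ follows from lemma 3.5. □

**Proof of theorem 3.4.** Apply lemma 3.6 with $\eta=\min(1,\|\Delta\|_2^2/\|h\|_2^4)$. Then $Q\le C\|\Delta\|_2^2$, and hence

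$$\|N\|_2\le\|g\|_2\le C\|\Delta\|_2(L+\|h\|_2).$$

This proves (3.6).

Let $c_1+c_2=1$ with $c_2>0$, and let $h$ range over a bounded set. If $\|h\|_2^2\ge\|\Delta\|_2$, the bracket in (3.6) is at most $C(\|h\|_2^2/\|\Delta\|_2)^{c_2}$, and (2.5) follows. Otherwise (3.1) and (2.3) give

$$\|N\|_2\le\|g\|_4^2\le C\|h\|_2^2\le C\|\Delta\|_2^{c_1}\|h\|_2^{2c_2}.$$

Lowering the exponents yields all the asserted degrees.

To exclude the others, translate the coordinates so that $u^\dagger\ge a>0$ on a square $[-2b,2b]^2$ contained in $B$. Let $\chi$ be a Lipschitz function with $\mathbf 1_{[-b,b]}\le\chi\le\mathbf 1_{[-2b,2b]}$. For large $\Lambda$ and small $\varepsilon$ put

$$h(x)=\chi(x_1)k(x_2),\qquad k=a\big(\Lambda\mathbf 1_{[-\varepsilon/\Lambda,\varepsilon/\Lambda]}-\mathbf 1_{[-\varepsilon,\varepsilon]}\big).$$

Then $u^\dagger+h\in\mathcal D$ and $\|h\|_2^2\le C\Lambda\varepsilon$. All constants below are independent of $\Lambda$ and $\varepsilon$.

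Describe a line by its angle $\theta\in(0,\pi)$ with the $x_1$-axis and its intersection $(t,0)$ with that axis. The measure on lines becomes $\pi^{-1}\sin\theta\,dt\,d\theta$, and

$$g=\frac1{\sin\theta}\int k(z)\chi(t+z\cot\theta)\,dz.$$

Since $\int k=0$ and $\int|zk(z)|\,dz\le C\varepsilon^2$, we have $|g|\le C\varepsilon^2/\sin^2\theta$. Also $g=0$ unless $|t|\le2b+\varepsilon|\cot\theta|$. By (3.1),

$$\|\Delta\|_2^2\le C\int_0^{\pi/2}\min(1,\varepsilon^4\theta^{-4})(\theta+\varepsilon)\,d\theta\le C\varepsilon^2.$$

Now let $|t|\le b/2$ and $2\varepsilon/(b\Lambda)\le\theta\le\varepsilon\min(a,1/2)$. The line then crosses the inner strip where $\chi=1$, and the negative term of $k$ subtracts at most $2a$. Hence

$$g\ge2a\varepsilon/\theta-2a\ge a\varepsilon/\theta\ge1.$$

Integrating (3.2) over these lines gives $\|N\|_2^2\ge c\varepsilon^2\log\Lambda$ for large $\Lambda$.

Thus (2.5) implies $\varepsilon\sqrt{\log\Lambda}\le C\varepsilon^{c_1}(\Lambda\varepsilon)^{c_2}$ whenever $\Lambda$ is large and $\Lambda\varepsilon$ is small. Letting $\varepsilon\to0$ with $\Lambda$ fixed shows that $c_1+c_2\le1$. Taking $\Lambda=\varepsilon^{-1/2}$ excludes $(1,0)$. □

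## 4. Lower bounds and improved convergence rates

As in [12], the *distance function* of $u\in\mathcal D$ is

$$d_u(R)=\min\{\|\xi_u-F'(u)^*w\|_{q'}:\|w\|_{r'}\le R\}.$$

The *benchmark source condition* holds if $d_u(R)=0$ for some $R$. In that case [12, theorem 3.3] and theorem 3.2 give the Bregman rate $O(\delta^\kappa)$.

We call $d:[1,\infty)\to(0,\infty)$ a *doubling majorant* if it is continuous, non-increasing, tends to zero, and satisfies $d(2R)\ge\vartheta d(R)$ for some $\vartheta>0$. For such $d$ we put

$$\mathcal M_d=\{u\in\mathcal D:d_u(R)\le d(R)\text{ for all }R\ge1\},$$

$$\Phi(R)=\Big(\frac{d(R)}R\Big)^{1/\gamma},\qquad\varphi(\delta)=d(\Phi^{-1}(\delta))^{q'},\quad 0<\delta\le\Phi(1).\tag{4.1}$$

The function $\varphi$ is exactly the rate of [12, theorem 4.6] for the degree $(\gamma,1/q)$. We recall the argument, because we need it uniformly on $\mathcal M_d$.

For $u=u_\alpha^\delta$ let $\varrho=\|F(u)-v^\delta\|_r$. Then $\|\Delta\|_r\le\varrho+\delta$, and minimality gives

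$$\varrho^p+\alpha D_\xi(u_\alpha^\delta,u^\dagger)\le\delta^p-\alpha\langle\xi,h\rangle.\tag{4.2}$$

**Proposition 4.1** (cf. [12, theorem 4.6]). *For $u^\dagger\in\mathcal M_d$, $0<\delta\le\Phi(1)$ and $\alpha=\delta^p/\varphi(\delta)$ we have $D_\xi(u_\alpha^\delta,u^\dagger)\le C\varphi(\delta)$, with $C=C(n,p,q,r)$.*

**Proof.** Let $R=\Phi^{-1}(\delta)\ge1$, so that $\varphi(\delta)=d(R)^{q'}=R^{q'}\delta^\kappa$. We use (3.3), (2.4) and Young's inequality, together with $\kappa\le1$ and $\|\Delta\|_r\le|G|^{1/r}$. This gives

$$\begin{aligned}-\langle\xi,h\rangle&\le R\|\Delta\|_r+\big(CR\|\Delta\|_r^\gamma+d(R)\big)\|h\|_q\\&\le\tfrac12D_\xi+C\big(R^{q'}\|\Delta\|_r^\kappa+d(R)^{q'}\big)\le\tfrac12D_\xi+C\varphi(\delta)(1+\varrho/\delta).\end{aligned}$$

Insert this in (4.2) and use $C\delta^{p-1}\varrho\le\varrho^p+C'\delta^p$. □

The next theorem shows that no parameter choice and no other method achieves a better order. By (2.4), its lower bounds also hold for the Bregman distance, up to a constant.

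**Theorem 4.2.** *Let $n\ge3$, let $d$ be a doubling majorant, and let $\bar u\in\mathcal D$ have bounded line integrals. There are $u^*\in\mathcal D$ and $c>0$ such that $\bar u\in\mathcal M_d$ and the following holds for all sufficiently small $\delta>0$.*

*(i) There are data with $\|v^\delta-F(\bar u)\|_r\le\delta$ such that, for every $\alpha>0$, every minimizer of (1.2) satisfies*

$$\|u_\alpha^\delta-\bar u\|_q^q\ge c\,\varphi(\delta).$$

*(ii) Every mapping $\mathcal R:V\to U$ satisfies*

$$\sup\big\{\|\mathcal R(v)-u\|_q^q:\ u\in\mathcal M_d,\ \|v-F(u)\|_r\le\delta\big\}\ge c\,\varphi(\delta).$$

*For the benchmark case, let $\zeta$ be any positive function with $\zeta(\delta)=o(\delta^\kappa)$. Then there is $u^*\in\mathcal D$ with $d_{\bar u}(1)=0$ such that (i) and (ii) hold along a sequence $\delta\to0$, with $\zeta$ in place of $c\varphi$ and $\{u\in\mathcal D:d_u(1)=0\}$ in place of $\mathcal M_d$.*

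The idea is that a change of $u$ inside $B_\varepsilon$, however large, changes the data by at most $|G_\varepsilon|^{1/r}$. The changed element must, however, satisfy the source condition with respect to its own derivative, and this derivative can be exponentially small on $G_\varepsilon$. We therefore need source elements that vanish on $G_\varepsilon$.

**Lemma 4.3.** *Let $n\ge3$, $\varepsilon_k=2^{-k}$ and $\delta_k=|G_{\varepsilon_k}|^{1/r}$ for $k\ge0$. There are functions $\psi_k\ge0$ supported in $\{\varepsilon_{k+1}<|x|<\varepsilon_k\}$ and functions $W_k$ on $G$ such that*

$$\|\psi_k\|_{q'}=1,\qquad X^*W_k=\psi_k,\qquad W_k=0\ \text{ on }G_{\varepsilon_{k+1}},\qquad\|W_k\|_{r'}\le C\delta_k^{-\gamma}.$$

**Proof.** If $w(\ell(y,\omega))=W(|y|)$ for $y\in\omega^\perp$, then (2.1) becomes

$$X^*w(x)=b_n|x|^{2-n}\int_0^{|x|}\frac{W(t)\,t^{n-2}}{\sqrt{|x|^2-t^2}}\,dt$$

with a constant $b_n>0$. Choose $0\le\psi\in C_c^\infty(1/2,1)$ with $\|\psi(|\cdot|)\|_{q'}=1$, and let $\Psi(z)=z^{n-2}\psi(z)/b_n$. Following Abel's inversion formula, put

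$$W(t)=\frac2\pi\,t^{3-n}\int_0^t\frac{\Psi'(z)}{\sqrt{t^2-z^2}}\,dz.$$

Then $X^*w(x)=\psi(|x|)$, by Fubini's theorem and the identity

$$\int_z^{|x|}\frac{t\,dt}{\sqrt{(t^2-z^2)(|x|^2-t^2)}}=\frac\pi2.$$

The function $W$ is bounded and vanishes on $[0,1/2]$. Since $\int\Psi'=0$, for $t\ge2$ we may subtract $1/t$ from the kernel, and we find $W(t)=O(t^{-n})$. Hence $W(|\cdot|)\in L^{r'}(\mathbb R^{n-1})$.

Now set

$$\psi_k(x)=\varepsilon_k^{-n/q'}\psi(|x|/\varepsilon_k),\qquad W_k=\varepsilon_k^{-n/q'}W(|y|/\varepsilon_k).$$

The norm bound follows from $(n-1)/r'-n/q'=-(n-1)\gamma/r$. □

**Proof of theorem 4.2.** *Step 1: the construction.* Let $(a_k)$ be a non-negative sequence whose tails $A_m:=\sum_{k\ge m}a_k^{q'}$ are finite. Define

$$u_m=\bar u+\sum_{k\ge m}(a_k\psi_k)^{1/(q-1)},\qquad u^*=u_0,\qquad u_\infty=\bar u.$$

The supports of the $\psi_k$ are disjoint, so

$$\|u_m-\bar u\|_q^q=A_m,\qquad\xi_{u_m}=-\sum_{k<m}a_k\psi_k.$$

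Outside $G_{\varepsilon_m}$ we have $F(u_m)=F(\bar u)$, and for $k<m$ the function $W_k$ vanishes on $G_{\varepsilon_m}$. Therefore

$$F'(u_m)^*\big(W_k/F(\bar u)\big)=-\psi_k\qquad\text{for }k<m\le\infty.$$

Since $1/F(\bar u)$ is bounded, the source element $\sum_{k<\min(j,m)}a_kW_k/F(\bar u)$ shows that

$$d_{u_m}\Big(C_0\sum_{k<j}a_k\delta_k^{-\gamma}\Big)\le A_j^{1/q'}\qquad\text{for all }j\ge0,\ m\le\infty.\tag{4.3}$$

Here $C_0$ is independent of $j$, $m$ and $(a_k)$.

*Step 2: the lower bounds.* Let $v_m=0$ on $G_{\varepsilon_m}$ and $v_m=F(\bar u)$ elsewhere. These data are within $\delta_m$ of both $F(\bar u)$ and $F(u_m)$. For every mapping $\mathcal R$, the triangle inequality gives

$$\max_{u\in\{\bar u,u_m\}}\|\mathcal R(v_m)-u\|_q^q\ge2^{-q}A_m.\tag{4.4}$$

Now let $u$ minimize (1.2) for the data $v_m$ and any $\alpha>0$. Replace $u$ by $\max(u,u^*)$ on $B_{\varepsilon_m}$. This leaves $F(u)$ unchanged outside $G_{\varepsilon_m}$ and does not increase it on $G_{\varepsilon_m}$, where $v_m=0$. So the misfit does not increase. The penalty strictly decreases unless $u\ge u^*$ almost everywhere on $B_{\varepsilon_m}$. Hence $u\ge u^*\ge\bar u$ there, and

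$$\|u-\bar u\|_q^q\ge A_m.\tag{4.5}$$

*Step 3: the coefficients for a given $d$.* Fix $k_0$ with $\delta_{k_0}\le\Phi(1)$. For $k\ge k_0$ let $R_k=\Phi^{-1}(\delta_k)$. This sequence increases to infinity, and $d(R_k)=R_k\delta_k^\gamma$.

If $R_{k+i}\le2R_k$, the doubling property gives $2^{-i(n-1)\gamma/r}\ge\vartheta/2$. So there is a fixed $i$ with $R_{k+i}>2R_k$ for all $k\ge k_0$. It follows that $\sum_{k=k_0}^jR_k\le2iR_j$.

With $\tau=\min(1,1/(2iC_0))$ we set

$$a_k=\tau\big(d(R_k)^{q'}-d(R_{k+1})^{q'}\big)^{1/q'}\quad(k\ge k_0),\qquad a_k=0\quad(k<k_0).$$

For $k\ge k_0$ we then have $A_k=\tau^{q'}\varphi(\delta_k)$ and $a_k\delta_k^{-\gamma}\le\tau R_k$.

Given $R\ge1$, let $j\ge k_0$ be the least index with $R_j>R$. The argument of $d_{u_m}$ in (4.3) is then at most $R$, and the right-hand side is $\tau d(R_j)\le d(R)$. Thus $\bar u$ and all $u_m$ belong to $\mathcal M_d$.

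For small $\delta$ choose $m$ with $\delta_m\le\delta<\delta_{m-1}$. The quotient $\varphi(\delta)/\delta^\kappa=\Phi^{-1}(\delta)^{q'}$ is decreasing, so

$$\varphi(\delta_m)\ge(\delta_m/\delta)^\kappa\varphi(\delta)\ge c\varphi(\delta).$$

Now (4.5) and (4.4) give (i) and (ii).

*Step 4: the benchmark case.* Put $a_k=(2^q\zeta(\delta_k))^{1/q'}$ on an infinite set of indices and $a_k=0$ elsewhere. Since $\zeta(\delta_k)^{1/q'}\delta_k^{-\gamma}\to0$, this set can be chosen so that $C_0\sum_ka_k\delta_k^{-\gamma}\le1$. Letting $j\to\infty$ in (4.3) gives $d_{u_m}(1)=0$ for all $m\le\infty$. At the chosen indices $A_m\ge2^q\zeta(\delta_m)$, and (4.4) and (4.5) finish the proof. □

The reference element constructed for a given $d$ is unbounded, because $A_m\ge c\delta_m^\kappa$ and $\delta_m^\kappa/\varepsilon_m^n\to\infty$. Our last theorem shows that, in the $L^2$ setting and at solutions with bounded line integrals, a loss of more than a logarithm requires both an unbounded reference element and $n\ge3$.

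**Theorem 4.4.** *Let $q=r=2$ and let $Xu^\dagger$ be bounded. Assume that $n=2$ or that $u^*-u^\dagger$ is essentially bounded above. Then there is $C$ such that*

$$\|u_\alpha^\delta-u^\dagger\|_2^2\le C\big(R\,\delta\log(1/\delta)+d_{u^\dagger}(R)^2\big)\tag{4.6}$$

*whenever $0<\delta\le1/2$, $1\le R\le(\delta\log(1/\delta))^{-1}$ and $\alpha=\delta^{p-1}/(R\log(1/\delta))$.*

**Proof.** Since $\delta^p/\alpha\le1$, we have $\Omega(u_\alpha^\delta)\le\Omega(u^\dagger)+1$, and so $\|h\|_2\le C$. Apply lemma 3.6 with $\eta=\delta^2$. Lemma 3.5 gives $Q\le C\delta^2$, and hence

$$\|Xh_0\|_2\le C(\varrho+\delta)\log(1/\delta).$$

For every $z\in U$, the definition of the distance function and $F(u^\dagger)\le1$ give

$$|\langle\xi,z\rangle|\le R\|Xz\|_2+d_{u^\dagger}(R)\|z\|_2.$$

If $n=2$, then by (3.10) the bound for $Xh_0$ also holds for $Xh$, and we take $z=h$. Otherwise we take $z=h_0$ and use $h_1\ge0$ together with (3.9):

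$$-\langle\xi,h_1\rangle=\int_B(u^*-u^\dagger)h_1\le C\|h_1\|_1\le C(\varrho+\delta).$$

In both cases

$$-\langle\xi,h\rangle\le CR(\varrho+\delta)\log(1/\delta)+d_{u^\dagger}(R)\|h\|_2.$$

Now (4.2) yields

$$\varrho^p+\tfrac\alpha4\|h\|_2^2\le C\delta^{p-1}(\varrho+\delta)+\alpha\,d_{u^\dagger}(R)^2.$$

Young's inequality removes $\varrho$, and division by $\alpha$ gives (4.6). □

**Example 4.5** (logarithmic rates). For $d(R)=(1+\log R)^{-\mu}$ with $\mu>0$ we have $\varphi(\delta)\asymp(\log(1/\delta))^{-\mu q'}$. By theorem 4.2, the rate in [12, formula (4.12)] is attained for every $q\ge2$ in a suitable dimension.

**Example 4.6** (Hölder rates). For $d(R)=R^{-\mu/(1-\mu)}$ with $0<\mu<1$ we have $\varphi(\delta)=\delta^{\mu\kappa}$. This is [12, formula (4.15)] for the degree $(\gamma,1/q)$.

Let $n=3$ and $q=r=2$. For the reference element of theorem 4.2, the minimax error on $\mathcal M_d$ in the $L^2$ norm has the exact order

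$$\delta^{\mu/2}.$$

The linear theory gives $\delta^{\mu/(1+\mu)}$ for the same distance function. If instead $u^*$ and $Xu^\dagger$ are bounded and $u^\dagger\in\mathcal M_d$, then theorem 4.4 with $R=(\delta\log(1/\delta))^{-(1-\mu)/(1+\mu)}$ gives

$$\|u_\alpha^\delta-u^\dagger\|_2=O\big((\delta\log(1/\delta))^{\mu/(1+\mu)}\big).$$

By theorem 3.2(iii), no degree of nonlinearity that $F$ possesses at $u^\dagger$ yields this rate through [12, formula (4.15)].

## 5. Conclusions

X-ray tomography supplies the fractional exponents asked for in [12]. It also shows that the rates of theorems 3.3 and 4.6 of that paper cannot be improved under their hypotheses when $q\ge2$, $c_2=1/q$ and $0<c_1\le1-1/q$. The loss against the linear theory is caused by small opaque inclusions, whose effect on the data saturates. In the $L^2$ setting it occurs in three dimensions, while in two it is at most logarithmic at solutions with bounded line integrals.

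Several questions remain. Our lower bounds do not cover $c_2\ne1/q$, nor the rate of [12, theorem 4.3] for penalties without $q$-coercivity. In (3.6), our example shows only that the square root of the logarithm is needed, and we do not know whether the logarithm in (4.6) can be removed. Finally, we have used all lines through the object. For restricted geometries, such as cone-beam data with sources on a curve, the exact degree is left open.
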